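\documentclass[10pt, oneside]{article}
\usepackage[left=26mm, top=26mm, right=26mm, bottom=26mm]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm,bbm}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\sat}{sat}

\title{Universality of Nash equilibria under relative performance criteria\\ of multiplicative form in complete markets}
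\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}{\footnotesize
We determine which spaces occur as the set of Nash equilibria of the $N$-player game of utility maximization under relative performance criteria of multiplicative form in a complete market. Competition weights lie in $(0,1)$, relative risk aversions satisfy the lower bound of Tanana (2023), and the state price density has finite moments of all orders. As $N$, the market and the utilities vary, the equilibrium sets are, up to homeomorphism, exactly the non-empty compact metrizable spaces of finite dimension. For fixed $N$ and arbitrary fixed weights, every equilibrium set embeds in $\R^{N-1}$, and every non-empty compact subset of $\R^{N-2}$ occurs for a suitable market and smooth utilities with bounded relative risk aversion. Already in binomial markets, the map from dual variables to initial wealths realizes, up to changes of coordinates, every finite jet with non-zero derivative. In the Black--Scholes market with a common competition weight, we prove an asymptotic form of universality as the horizon tends to infinity, and we show that inverting this map approximately is PPAD-hard when $N$ is part of the input.
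}\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

This paper is about the set of Nash equilibria of a portfolio game with relative performance criteria \emph{of multiplicative form}. Each of $N$ agents trades in the same complete market up to a horizon $T$ and measures terminal wealth against the geometric average of the competitors' terminal wealths:
\begin{equation}\label{eq:game}
\sup_{X^{i}_T\in\mathcal{X}(x^i_0)}\Ex\left[U_i\left(\frac{X^i_T}{(\bar{X}^i_T)^{\lambda_i}}\right)\right],\qquad \bar{X}_T^i=\Big(\prod_{j\neq i}X_T^j\Big)^{\frac{1}{N-1}},\qquad i=1,\dots,N.
\end{equation}

For CRRA utilities and log-normal prices, explicit equilibria were found by \cite{BM15} for two players and by \cite{LZ19} for $N$ players and in the mean field limit. \cite{LS20} add consumption, and \cite{FZ23} allow random market coefficients under a weak interaction assumption. Our starting point is \cite{T23}, where general utilities are considered in complete semimartingale markets. It is shown there that the Nash equilibria for an initial wealth vector $x_0$ correspond to the solutions of $h(D)=\ln x_0$, for a map $h:\R^N\to\R^N$ defined on the players' dual variables. It is also shown that $h$ is a diffeomorphism if the utilities are close to CRRA, or if the weights $\lambda_i$ are small and the relative risk aversions are bounded. What $h$ can look like outside these two regimes is left open.

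For criteria \emph{of additive form}, studied by \cite{FdR11} and \cite{ET15}, general utilities cause no such difficulty. In a common market without constraints, \cite{BG23} reduce the game to one auxiliary problem per player, and the equilibrium is unique when these problems have unique solutions. See \cite{SZ26} for related mean field games. Multiple equilibria are known to arise when competition enters through non-concave incentives \citep{BM14} or through value-at-risk constraints \citep{BG25}. The game \eqref{eq:game} has neither feature. Every player solves a strictly concave problem, and the players interact only through one random variable, the product of their wealths.

We show that \eqref{eq:game} is nevertheless universal. Fix $N\geq2$ and any weights $\lambda_i\in(0,1)$, however small. Under the assumptions of \cite{T23}, the equilibrium set is homeomorphic to a non-empty compact subset of $\R^{N-1}$; this is the elementary direction (Proposition~\ref{prop:necessary}). Our main result, Theorem~\ref{thm:sets}, gives a converse with the loss of one dimension. Up to homeomorphism, every non-empty compact subset of $\R^{N-2}$, and every non-empty compact real algebraic subset of $\R^{N-1}$, is the \emph{whole} equilibrium set for a suitable market and smooth utilities with bounded relative risk aversion. As $N$ varies, the equilibrium sets are therefore exactly the non-empty compact metrizable spaces of finite dimension. Theorem~\ref{thm:local} is the corresponding statement about $h$: up to changes of coordinates, the only restriction on its finite jets is that its derivative is not zero.

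In these two theorems the market is chosen together with the utilities. In the Black--Scholes market, with a common weight $\lambda$, we obtain an asymptotic version. As $T\to\infty$, with utilities depending on $T$ and relative risk aversions in a fixed compact subset of $[1,\infty)$, the rescaled map $h$ can converge to any Lipschitz map on an $(N-1)$-dimensional ball, and the rescaled equilibrium set to any non-empty compact subset of that ball (Theorem~\ref{thm:BS}). The same construction shows that solving $h(D)=\ln x_0$ up to an error of one in each coordinate is PPAD-hard (Theorem~\ref{thm:PPAD}). In all our constructions the upper bound on relative risk aversion grows linearly in $N$. Remark~\ref{rem:dimension} shows that some growth is needed to reach high dimensions.

The model for these statements is the theorem of \cite{S72}, \cite{M74} and \cite{D74} on excess demand functions, and its version for equilibrium price sets due to \cite{MC77}. For finite games, semi-algebraic universality theorems were proved by \cite{D03}, \cite{L16} and \cite{VV16}. Those constructions use freely chosen preferences over many goods, or freely chosen payoff tables. In \eqref{eq:game}, a player is described by one concave function of one variable, and changing it affects all the other players. Our construction rests on two observations. First, widely separated values of the state price density probe disjoint parts of the utility functions, so the contributions of different states to $h$ can be designed separately. Second, the side effects of one player's utility on the others can be cancelled \emph{exactly} by finitely many additional states, by an induction on the number of players involved (Lemma~\ref{lem:cancel}).

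Section~\ref{section:model} describes the model and recalls the results of \cite{T23} that we use. Section~\ref{section:sets} characterizes the equilibrium sets and the local structure of $h$. Section~\ref{section:BS} treats the Black--Scholes market. The constructions behind these two sections are carried out in Appendices~\ref{appendix:exact} and~\ref{appendix:BS}, respectively.

%%%%%%%%%%%%%%%%%%%%%%

\section{Model}\label{section:model}

The market consists of a bond with zero interest rate and finitely many stocks, whose prices are semimartingales on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\PP)$. We write $\mathcal X(x)$ for the set of terminal values of non-negative self-financing wealth processes starting from $x>0$.

\begin{assume}\label{ass:market}
There is exactly one equivalent local martingale measure $\Q$, and its density $Z=d\Q/d\PP$ satisfies $\Ex[Z^r]<\infty$ for all $r\in\R$.
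\end{assume}

\begin{exmp}\label{ex:markets}
(a) In a \emph{binomial market} with $M$ periods, constant up and down factors and independent fair coin tosses under $\PP$, the variable $\ln Z$ takes $M+1$ equally spaced values, with probabilities $\binom Mk2^{-M}$. The spacing is $|\ln(q/(1-q))|$, where $q\neq1/2$ is the risk-neutral probability of an up move. Any positive spacing can be obtained by choosing the up and down factors.

(b) Any law on $(0,\infty)$ with mean one and finite moments of all real orders is the law of $Z$ in a market with one continuous stock. Indeed, on the filtration of a Brownian motion $W$, take a function $Z$ of $W_T$ with this law. Write $\Ex[Z\,|\,\mathcal F_t]=\mathcal E(-\int\theta\,dW)_t$ and let $dS_t=S_t(\theta_t\,dt+dW_t)$. Assumption~\ref{ass:market} follows from martingale representation and Girsanov's theorem.
\end{exmp}

Let $N\geq 2$ and $\cN=\{1,\dots,N\}$. Throughout the paper $\lambda_i\in(0,1)$ for all $i\in\cN$, and
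$$\mu_i=\frac{\lambda_i}{N-1},\qquad c_i=\frac{\mu_i}{1+\mu_i}\in\Big(\frac{\lambda_i}{N},\frac1N\Big),\qquad \bar c=\sum_{i\in\cN}c_i<1.$$

\begin{assume}\label{ass:utility}
Each $U_i:(0,\infty)\to\R$ is increasing, strictly concave and $C^2$, and satisfies the Inada conditions. Its relative risk aversion $RRA[U_i](x)=-xU_i''(x)/U_i'(x)$ satisfies $\inf_{x>0}RRA[U_i](x)>c_i$.
\end{assume}

A \emph{Nash equilibrium} for $x_0\in(0,\infty)^N$ is a vector of strictly positive terminal wealths $X^i_T\in\mathcal X(x_0^i)$ such that each $X_T^i$ attains the supremum in \eqref{eq:game} given the others, with a finite value. The set of Nash equilibria, with the topology of convergence in probability, is denoted by $NE(x_0)$.

We apply $\ln$, $\exp$ and expectations to vectors coordinatewise. We write $\one=(1,\dots,1)$, and $e_i$ for the $i$-th unit vector. With $V_i(y)=\ln U_i'(e^y)$, define
$$G^i(y)=V_i\Big(y^i-\mu_i\sum_{j\neq i}y^j\Big)-\mu_i\sum_{j\neq i}y^j,\qquad y\in\R^N,\ i\in\cN.$$
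The next theorem collects Proposition 3.2, Theorem 3.7, Lemma 3.9 and Proposition 3.10 of \cite{T23}.

\begin{thm}[Tanana]\label{thm:tanana}
Under Assumptions \ref{ass:market} and \ref{ass:utility}, $G$ is a $C^1$ diffeomorphism of $\R^N$ with globally Lipschitz inverse. Put
$$\mathcal H(D)=\exp G^{-1}(D+\ln Z\cdot\one),\qquad h(D)=\ln\Ex^\Q[\mathcal H(D)],\qquad D\in\R^N.$$
Then $NE(x_0)=\mathcal H(h^{-1}(\ln x_0))$, and $\mathcal H$ is continuous for convergence in probability. The map $h$ is $C^1$, and $\nabla h^i(D)$ is the mean of $\nabla[G^{-1}]^i(D+\ln Z\cdot\one)$ under the probability measure whose density with respect to $\Q$ is proportional to $\mathcal H^i(D)$.
\end{thm}

We describe utilities by the following functions $f_i$. This is a variant of the substitution used to invert $G$ in \cite[Appendix B]{T23}.

\begin{lem}\label{lem:f}
Let Assumptions \ref{ass:market} and \ref{ass:utility} hold, and let $f_i$ be the inverse of $w\mapsto V_i((1+\mu_i)w)+\mu_iw$.
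\begin{enumerate}
\item[1)] The function $f_i:\R\to\R$ is $C^1$, $f_i'<0$, and
\begin{equation}\label{eq:RRA}
RRA[U_i]\big(e^{(1+\mu_i)f_i(v)}\big)=c_i+\frac{1-c_i}{|f_i'(v)|}.
\end{equation}
Conversely, every $C^1$ function $f_i$ whose derivative stays in a compact subset of $(-\infty,0)$ comes from a utility satisfying Assumption \ref{ass:utility}. This utility is smooth if $f_i$ is.
\item[2)] The vector $y=G^{-1}(D+z\one)$ is the unique solution of
\begin{equation}\label{eq:state}
y^i=c_iY+f_i(D^i+z+c_iY),\quad i\in\cN,\qquad Y=\sum_{j\in\cN}y^j.
\end{equation}
\item[3)] Any constant vector can be added to $h$ by translating the graphs of the $f_i$.
\end{enumerate}
\end{lem}

\begin{proof}
The derivative of $w\mapsto V_i((1+\mu_i)w)+\mu_iw$ is $-(1+\mu_i)(RRA[U_i]-c_i)$, which is negative and bounded away from zero. This gives \eqref{eq:RRA}. Given $f_i$, the formulas $V_i((1+\mu_i)w)=f_i^{-1}(w)-\mu_iw$ and $U_i'(x)=\exp V_i(\ln x)$ define the required utility. For 2), note that $G^i(y)=f_i^{-1}(y^i-c_iY)-c_iY$. For 3), let $a\in\R^N$ and $A=\sum_ja_j$. Replacing $f_i(v)$ by $f_i(v-c_iA)+a_i-c_iA$ replaces the solution $y$ of \eqref{eq:state} by $y+a$.
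\end{proof}

By part 3), it is enough to construct games with a prescribed set $h^{-1}(0)$. The initial wealth vector can then be moved to any given $x_0$ without changing the ranges of the relative risk aversions.

%%%%%%%%%%%%%%%%%%%%%%

\section{Characterization of equilibrium sets}\label{section:sets}

We begin with the restrictions that hold in every game. They are short consequences of Theorem \ref{thm:tanana}.

\begin{prop}\label{prop:necessary}
Under Assumptions \ref{ass:market} and \ref{ass:utility}, $\partial_ih^i<0$ for all $i\in\cN$. For every $x_0$, the space $NE(x_0)$ is homeomorphic to $h^{-1}(\ln x_0)$, and also to a non-empty compact subset of $\R^{N-1}$.
\end{prop}

\begin{proof}
Let $t_j=|f_j'(D^j+z+c_jY)|>0$ and $\Delta=1-\bar c+\sum_jc_jt_j>0$. Differentiating \eqref{eq:state} gives
\begin{equation}\label{eq:Jacobian}
-\frac{\partial y^j}{\partial D^i}=t_j\delta_{ij}+\frac{c_j(1-t_j)t_i}{\Delta}.
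\end{equation}
For $j=i$ this equals $t_i(\Delta-c_it_i+c_i)/\Delta>0$. Hence $\partial_ih^i<0$.

Let $L$ be a Lipschitz constant of $G^{-1}$ for $\norm{\cdot}_\infty$. Then $\norm{h(D)-G^{-1}(D)}_\infty\leq\ln\Ex^\Q[e^{L|\ln Z|}]<\infty$ for all $D$. The continuous map $y\mapsto y-h(G(y))+\ln x_0$ is therefore bounded. Its set of fixed points is compact, and it is non-empty by Brouwer's theorem. The image of this set under $G$ is $h^{-1}(\ln x_0)$.

On this compact set, $\mathcal H$ is continuous and injective. So is the projection that forgets $D^1$, because $\partial_1h^1<0$. Both maps are thus homeomorphisms onto their images.
\end{proof}

In this section we call a profile of utilities \emph{regular} if it satisfies Assumption \ref{ass:utility}, each $U_i$ is $C^\infty$, and
$$\frac12\leq RRA[U_i]\leq\frac{5N}{\min_j\lambda_j},\qquad i\in\cN.$$

\begin{thm}\label{thm:sets}
Fix $N\geq2$, weights $\lambda_i\in(0,1)$ and $x_0\in(0,\infty)^N$. Let $K$ be one of the following:
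\begin{enumerate}
\item[1)] a non-empty compact subset of $\R^{\max(N-2,1)}$;
\item[2)] a non-empty compact real algebraic subset of $\R^{N-1}$, or the cube $[-1,1]^{N-1}$.
\end{enumerate}
Then there are a market satisfying Assumption \ref{ass:market} and regular utilities for which $NE(x_0)$ is homeomorphic to $K$. In case 2) the market can be taken binomial.

Consequently, a topological space is homeomorphic to the set of Nash equilibria of some game \eqref{eq:game} satisfying Assumptions \ref{ass:market} and \ref{ass:utility} if and only if it is non-empty, compact, metrizable and of finite covering dimension.
\end{thm}

\begin{thm}\label{thm:local}
Fix $N\geq 2$ and weights $\lambda_i\in(0,1)$, and let $\pi:\R^N\to\R^{N-1}$ be a polynomial map. There are a binomial market, regular utilities, and $C^\infty$ diffeomorphisms $\Phi$ of $(-1,1)^N$ and $\Psi$ of $\R^N$ onto open subsets of $\R^N$ such that
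$$\Psi\circ h\circ\Phi(\xi)=(\pi(\xi),\xi_N),\qquad\xi\in(-1,1)^N.$$
\end{thm}

A smooth map from $\R^N$ to $\R^N$ with non-zero derivative at a point has, in suitable coordinates near that point, the form $\xi\mapsto(\tilde\pi(\xi),\xi_N)$. Taking for $\pi$ a Taylor polynomial of $\tilde\pi$, we see that every finite jet with non-zero derivative is a jet of some $h$, up to changes of coordinates. By Proposition \ref{prop:necessary}, no other jet is.

Both theorems follow from one construction. Let $n=N-1$, and associate with $D\in\R^N$ the variables
$$\Sigma=\sum_{j\in\cN}D^j,\qquad\tau_j=D^j-c_j\Sigma,\qquad u=(\tau_1,\dots,\tau_n).$$
Since $\sum_j\tau_j=(1-\bar c)\Sigma$, the map $D\mapsto\tau$ is a linear isomorphism. Also, $\norm{\tau}_\infty\leq2\norm{D}_\infty$. A \emph{ridge map for player $i$} is a map from $\R^N$ to $\R^N$ of the form
\begin{equation}\label{eq:ridge}
\tau\mapsto g(\tau_i+c_i\,a\cdot\tau)\,e_i,\qquad g\in C^\infty(\R),\quad a\in[0,\infty)^N,\quad a_i=0,\quad\norm{a}_1\leq\tfrac12.
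\end{equation}
A finite sum of ridge maps for players $i\leq n$ is called \emph{elementary}.

Every polynomial map whose last component vanishes is elementary. Indeed, for fixed $i$ the multiples of the linear forms in \eqref{eq:ridge} contain a non-empty open set of linear forms, and the $m$-th powers of the forms in such a set span the homogeneous polynomials of degree $m$.

\begin{prop}\label{prop:exact}
Let $P^0,P^1,\dots$ be a finite or infinite sequence of elementary maps. There are numbers $w_m>0$, a market satisfying Assumption \ref{ass:market} and regular utilities such that $P=\sum_mw_mP^m$ converges uniformly on $[-8N,8N]^N$ and the following hold.
\begin{enumerate}
\item[1)] If $\norm{u}_\infty\leq1$ and $|\tau_N|\leq3N$, then
\begin{equation}\label{eq:h-exact}
e^{h^j(D)}=e^{-c_j\Sigma}\big(1-e^{-\tau_j}P_j(\tau)\big),\qquad j\in\cN.
\end{equation}
\item[2)] Suppose that every $P^m$ depends on $u$ only, and that for $j\leq n$
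\begin{equation}\label{eq:sign}
u_jP^m_j(u)\geq0\quad\text{whenever}\quad1<|u_j|=\norm{u}_\infty\leq3.
\end{equation}
Then $h^{-1}(0)=\{(u,-\sum_{j\leq n}u_j):u\in[-1,1]^n,\ P(u)=0\}$.
\end{enumerate}
If the sequence is finite, the market can be taken binomial.
\end{prop}

\begin{proof}
See Appendix \ref{appendix:exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
By Lemma \ref{lem:f} and Propositions \ref{prop:necessary} and \ref{prop:exact}, it suffices to find elementary maps $P^m(u)$ satisfying \eqref{eq:sign} such that the zero set of $P$ in $[-1,1]^n$ is homeomorphic to $K$. We omit their last component, which is zero. After a translation and a dilation, $K$ contains the origin and lies in the unit ball of $\norm{\cdot}_\infty$.

If $K$ is the zero set of a polynomial $p$ on $\R^n$, take the single map $P^0(u)=p(u)^2u$. If $K$ is the cube, take $P^0=0$. If $N=2$ and $K\subset\R$, take $P^0(u)=p(u)^2u$ with a smooth function $p$ whose zero set is $K$. This is a ridge map with $a=0$.

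It remains to consider $N\geq3$ and $K\subset[-1,1]^{N-2}$. We place $K$ on a paraboloid and remove its complement by half-spaces. Write $u=(u_1,u')$, let $\varepsilon=c_1/(8N)$, and put
$$q(u)=u_1+\varepsilon\sum_{j=2}^n(2u_j+u_j^2),\qquad P^0(u)=\big(q(u),\ q(u)^2u'\big).$$
Let $(p^m)_{m\geq1}$ be dense in $[-1,1]^{N-2}$, and let $r_m$ be the Euclidean distance from $p^m$ to $K$. Since $0\in K$, we have $r_m\leq\norm{p^m}_2$. The function
\begin{equation}\label{eq:Lm}
L_m(u)=q(u)+\varepsilon\big(r_m^2-\norm{u'-p^m}_2^2\big)=u_1+2\varepsilon(\one+p^m)\cdot u'-\varepsilon\big(\norm{p^m}_2^2-r_m^2\big)
\end{equation}
is affine, and the coefficients of $u'$ lie in $[0,c_1/(2N)]$. Let $\varrho$ be a smooth function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Then $P^m(u)=\varrho(L_m(u))e_1$ is a ridge map for player 1.

We check \eqref{eq:sign}. It is clear for $j\geq2$. If $0<|u_1|=\norm{u}_\infty\leq3$, then $|q(u)-u_1|\leq5N\varepsilon|u_1|<|u_1|$, so $q(u)$ has the sign of $u_1$. Moreover, $P_1^m\geq0$ for $m\geq1$, and $P_1^m(u)=0$ if $u_1=-\norm{u}_\infty$, because then $L_m(u)\leq0$.

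Suppose that $P(u)=0$ with $u\in[-1,1]^n$. If $q(u)\neq0$, then $u'=0$, so $q(u)=u_1\neq0$ and $L_m(u)\leq u_1$ for all $m$. Then $P_1(u)$ is non-zero with the sign of $u_1$, a contradiction. Hence $q(u)=0$. Now $P_1(u)=0$ and \eqref{eq:Lm} give $\norm{u'-p^m}_2\geq r_m$ for all $m$, which by density means $u'\in K$. Conversely, for $u'\in K$ the equation $q(u)=0$ determines $u_1\in[-1,1]$, and $P(u)=0$ at this point. So the zero set of $P$ in the cube is the graph of a continuous function on $K$.

In the last assertion, necessity follows from Proposition \ref{prop:necessary}. Sufficiency follows from case 1), since a compact metrizable space of covering dimension $m$ embeds in $\R^{2m+1}$ by the Menger--N\"obeling theorem \citep[Chapter V]{HW41}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For $\delta\in(0,1]$, introduce the coordinates
$$\xi_j=\frac2\delta\big(e^{\delta\tau_j}-1\big),\quad j\leq n,\qquad\xi_N=\frac2\delta\big(e^{\delta(\tau_1+\dots+\tau_N)}-1\big).$$
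Every $\xi\in(-1,1)^N$ comes from a unique $D=\Phi(\xi)$. For this $D$ we have $\norm{u}_\infty\leq1$ and $|\sum_j\tau_j|\leq1$, hence $|\tau_N|\leq N$.

Put $P^0_j(\tau)=-e^{\tau_j}\pi_j(\xi)$ for $j\leq n$, and $P_N^0=0$. Each $P_j^0$ is a linear combination of functions $\exp(\tau_j+\delta\,m\cdot\tau)$, where the entries of $m$ are integers between $0$ and $\deg\pi$. Such a function depends only on $\tau_j+c_j\,a\cdot\tau$, where $a_j=0$ and $a_i=\delta m_i/(c_j(1+\delta m_j))$ for $i\neq j$. Thus $P^0$ is elementary if $\delta$ is small. By \eqref{eq:h-exact},
$$h^j(D)=-c_j\Sigma+\ln\big(1+w_0\pi_j(\xi)\big),\quad j\leq n,\qquad h^N(D)=-c_N\Sigma.$$
The assertion holds with $\Psi_j(y)=(e^{y^j-c_jy^N/c_N}-1)/w_0$ for $j\leq n$ and $\Psi_N(y)=\frac2\delta(e^{-\delta(1-\bar c)y^N/c_N}-1)$.
\end{proof}

\begin{rem}
For a given game, Sard's theorem and Proposition \ref{prop:necessary} show that $NE(x_0)$ is finite for almost every $x_0$, as in \cite{D70}. The infinite sets of Theorem \ref{thm:sets} therefore occur at initial wealths that are exceptional for the game constructed. For $N=2$, the equilibrium sets are, up to homeomorphism, exactly the non-empty compact subsets of $\R$. For a fixed $N\geq3$, we do not know whether every non-empty compact subset of $\R^{N-1}$ occurs.
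\end{rem}

\begin{rem}\label{rem:dimension}
Equilibrium sets of high dimension require a wide range of risk aversion, whatever the number of players. Suppose that $\lambda_i=\lambda$ and $\eta\leq|f_i'|\leq2$ for all $i$, with $\eta>0$. The last term in \eqref{eq:Jacobian} is then at most $4\lambda/(N(1-\lambda))$ in absolute value. Dividing the $j$-th row of $-Jh(D)$ by the corresponding mean of $t_j$, we obtain a matrix $Id+A$ with
$$\dim\ker(Id+A)\leq\sum_{i,j}A_{ji}^2\leq\Big(\frac{4\lambda}{\eta(1-\lambda)}\Big)^2.$$
By the implicit function theorem, $h^{-1}(\ln x_0)$ is locally contained in a $C^1$ submanifold whose dimension obeys the same bound. The bound does not depend on $N$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%

\section{Inverting $h$ in the Black--Scholes market}\label{section:BS}

We now fix the market $dS_t=S_t(\theta\,dt+dW_t)$ with a constant $\theta\neq0$, and a common weight $\lambda_i=\lambda\in(0,1)$. Then $\ln Z$ is normal with mean $-\sigma^2/2$ and variance $\sigma^2$, where $\sigma=|\theta|\sqrt T$. We use the constants
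$$k=\frac{\lambda}{(N-1)(1-\lambda)},\quad b=\frac{\lambda(1-\lambda)}3,\quad\alpha=\frac{1-b}{1+Nkb},\quad\rho=\alpha k,\quad\kappa=\min\Big\{\frac1{N(N-1)},\frac\rho{1+\rho}\Big\}.$$
All the utilities constructed in this section satisfy Assumption \ref{ass:utility} and
\begin{equation}\label{eq:BS-utilities}
1\leq RRA[U_i]\leq\frac{6N}{\lambda^2(1-\lambda)},\qquad RRA[U_i]\text{ is constant outside a compact subset of }(0,\infty).
\end{equation}

For $d\in\R^N$ let $\bar d=\frac1N\sum_id_i$. With $\sat(t)=\max(-1,\min(1,t))$, put
$$\Theta_j(d)=\frac1N\sum_{i\in\cN}\big[(d_j-d_i)-\sat(d_j-d_i)\big],\qquad j\in\cN.$$
The function $t-\sat(t)$ is odd and non-decreasing. Hence $\Theta(d)\cdot\one=0$ and $\Theta(d)\cdot d\geq0$, and $d_j\geq d_l$ implies $\Theta_j(d)\geq\Theta_l(d)$. Also, $\Theta(d)=0$ if $\max_id_i-\min_id_i\leq1$.

We call $F:\R^N\to\R^N$ \emph{max-separable of size $M$} if
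$$F_j(d)=\max_{1\leq m\leq M}\ \sum_{i\neq j}\psi_{jmi}(d_i-d_j),\qquad j\in\cN,$$
where the $\psi_{jmi}$ are continuous and piecewise linear, with finitely many pieces, $|\psi_{jmi}|\leq1/N$ and $|\psi_{jmi}'|\leq\kappa$.

\begin{prop}\label{prop:BS}
There are constants $R=R(N,\lambda)\geq1$ and $C=C(N,M,\lambda)$ with the following property. For every max-separable $F$ of size $M$ and every $\sigma\geq1$, there are $C^\infty$ utilities satisfying \eqref{eq:BS-utilities} such that
\begin{align}
\norm{\frac{h(\sigma d)}{b\sigma}-\big[F(d)-\Theta(d)-(1+N\rho)\,\bar d\,\one\big]}_\infty&\leq\frac C{\sqrt\sigma}&&\text{if }\norm{d}_\infty\leq R,\label{eq:inside}\\
\norm{h(\sigma d)}_\infty&>b\sigma&&\text{if }\norm{d}_\infty>R.\label{eq:outside}
\end{align}
For fixed $\lambda$, the constant $C$ is bounded by a polynomial in $N$ and $M$. The functions $f_i$ may be taken $C^1$ and piecewise quadratic instead of $C^\infty$. In that case, for fixed rational $\lambda$, they can be computed in polynomial time from rational $\sigma$ and rational descriptions of the $\psi_{jmi}$.
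\end{prop}

\begin{proof}
See Appendix \ref{appendix:BS}.
\end{proof}

\subsection{Long horizons}

Let $\mathbb B=\{d\in\R^N:\bar d=0,\ \norm{d}_2\leq1/2\}$, a ball of dimension $N-1$. The map $\Theta$ vanishes on a neighborhood of $\mathbb B$ in $\R^N$.

\begin{thm}\label{thm:BS}
Fix $N\geq2$, $\lambda\in(0,1)$ and $\theta\neq0$.
\begin{enumerate}
\item[1)] Let $\Phi:\mathbb B\to\R^N$ be Lipschitz. There are $\delta>0$ and, for each $T$, smooth utilities satisfying \eqref{eq:BS-utilities} such that $h(\sigma d)/(\delta b\sigma)\to\Phi(d)$ uniformly on $\mathbb B$ as $T\to\infty$.
\item[2)] Let $K\subset\mathbb B$ be non-empty and compact. For each $T$ there are smooth utilities satisfying \eqref{eq:BS-utilities} such that $\sigma^{-1}h^{-1}(\ln x_0)\to K$ in the Hausdorff distance as $T\to\infty$, locally uniformly in $x_0\in(0,\infty)^N$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: Arbitrary maps.} Let $\Phi:\R^N\to\R^N$ be bounded, Lipschitz and invariant under translations along $\one$. Then $\Phi_j$ is a function of $(d_i-d_j)_{i\neq j}$. Choose $\delta>0$ so that each $\delta\Phi_j$ is bounded by $1/(3N)$ and is $\kappa$-Lipschitz for the $\ell^1$ norm in these variables. For $p\in\R^N$, put
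$$\psi_{jpi}(t)=\frac{\delta\Phi_j(p)}{N-1}-\min\Big\{\kappa\,|t-(p_i-p_j)|,\ \frac2{3N}\Big\}.$$
Then $\sum_{i\neq j}\psi_{jpi}(d_i-d_j)\leq\delta\Phi_j(d)$, with equality at $d=p$. Taking the maximum over $p$ in finer and finer finite nets of $[-R,R]^N$, we obtain max-separable maps that converge to $\delta\Phi$ uniformly on this cube. We apply Proposition \ref{prop:BS}, refining the net sufficiently slowly as $T$ grows. This gives utilities for which \eqref{eq:outside} holds and
\begin{equation}\label{eq:limit}
\frac{h(\sigma d)}{b\sigma}\ \longrightarrow\ h_\infty(d):=\delta\Phi(d)-\Theta(d)-(1+N\rho)\,\bar d\,\one\qquad\text{uniformly on }[-R,R]^N.
\end{equation}
Composing a Lipschitz map on $\mathbb B$ with the Euclidean projection onto $\mathbb B$ gives a map of the kind considered. This proves 1).

\textbf{Step 2: Arbitrary sets.} Let $\varepsilon>0$. Choose distinct points $q^0,\dots,q^r$ in the relative interior of $\mathbb B$ that form a set within Hausdorff distance $\varepsilon$ of $K$. Choose disjoint closed balls $B_l\subset\mathbb B$ of the hyperplane $\one^\perp$, with centers $q^l$ and radii less than $\varepsilon$. Let $\Phi:\one^\perp\to\one^\perp$ be a bounded Lipschitz map such that
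$$\Phi(d)=\frac{q^0-d}{\max(1,\norm{q^0-d}_2)}\ \text{ outside }B_1\cup\dots\cup B_r,\qquad\Phi(d)=q^l-d\ \text{ near }q^l.$$
Extend it to $\R^N$ by invariance along $\one$, and apply Step 1.

Since $\Phi$ and $\Theta$ take values in $\one^\perp$, a zero of $h_\infty$ has $\bar d=0$. On $\one^\perp\setminus\mathbb B$ we have $\Phi(d)\cdot d<0\leq\Theta(d)\cdot d$, and on $\mathbb B$ we have $h_\infty=\delta\Phi$. So all zeros of $h_\infty$ lie in $B_0\cup\dots\cup B_r$. Near each $q^l$, the map $h_\infty$ is affine and invertible, and it vanishes at $q^l$.

Let $x_0$ range over a compact set, so that $\ln x_0/(b\sigma)\to0$ uniformly. For large $T$, by \eqref{eq:outside} and \eqref{eq:limit}, all solutions of $h(\sigma d)=\ln x_0$ lie within $\varepsilon$ of $B_0\cup\dots\cup B_r$. By Brouwer's theorem, there is a solution within $\varepsilon$ of each $q^l$. The set of solutions is then within Hausdorff distance $3\varepsilon$ of $K$. A diagonal choice, over $\varepsilon\downarrow0$ and an exhaustion of $(0,\infty)^N$ by compact sets, proves 2).
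\end{proof}

\subsection{Computational hardness}

Fix a rational $\lambda\in(0,1)$ and consider the following \emph{inversion problem}. The input consists of $N$, a positive integer $\sigma$ in unary, and utilities satisfying \eqref{eq:BS-utilities}. The utilities are specified by $C^1$ piecewise quadratic functions $f_i$ with rational breakpoints and coefficients. The task is to find a rational vector $D$ with $\norm{h(D)}_\infty\leq1$.

In other words, we ask for the dual variables of a Nash equilibrium for \emph{some} initial wealth vector in $[e^{-1},e]^N$. A solution always exists, by Proposition \ref{prop:necessary} and the continuity of $h$. We refer to \cite{P94} for the class PPAD.

\begin{thm}\label{thm:PPAD}
For every fixed rational $\lambda\in(0,1)$, the inversion problem is PPAD-hard.
\end{thm}

\begin{proof}
A \emph{threshold game} is given by a directed graph on $\{1,\dots,n\}$ and a rational threshold $t\in(0,1)$. An \emph{$\varepsilon$-equilibrium} is a vector $x\in[0,1]^n$ such that, for every $j$,
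$$\sum_{i\to j}x_i>t+\varepsilon\ \Rightarrow\ x_j\leq\varepsilon,\qquad\qquad\sum_{i\to j}x_i<t-\varepsilon\ \Rightarrow\ x_j\geq1-\varepsilon.$$
\cite{PP23} proved that finding an $\varepsilon$-equilibrium is PPAD-hard for some constant $\varepsilon\in(0,1)$, which we may take rational. We reduce this problem to ours.

Let $N=n+1$ and $\varepsilon'=\varepsilon/N$. For $d\in\R^N$ and $j\leq n$, put $x_j=4(d_j-d_N)$, and let $\hat x_j$ be the point of $[0,1]$ closest to $x_j$. Define
$$E_j(d)=t-\sum_{i\to j}x_i-\frac{8N}{\varepsilon'}(x_j-\hat x_j),\quad j\leq n,\qquad E_N(d)=0.$$
Since $x_i=4(d_i-d_j)-4(d_N-d_j)$, each $E_j$ is a sum over $i\neq j$ of piecewise linear functions of $d_i-d_j$. Make these functions constant on $(-\infty,-2]$ and on $[2,\infty)$. Then multiply them by an inverse polynomial $\delta\in(0,1]$, so that they are bounded by $1/(2N^2)$ and have slopes bounded by $\kappa$. We obtain a max-separable $F$ of size one with $|F_j|\leq1/(2N)$, and $F=\delta E$ wherever $\max_id_i-\min_id_i\leq2$.

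Choose an integer $\sigma$, polynomial in $N$, with $C/\sqrt\sigma+1/(b\sigma)\leq\delta\varepsilon'/2$. Take the piecewise quadratic $f_i$ of Proposition \ref{prop:BS}. Let $D=\sigma d$ solve the resulting inversion problem. By \eqref{eq:outside} we have $\norm{d}_\infty\leq R$, and \eqref{eq:inside} gives
\begin{equation}\label{eq:differences}
\big|(F_j-\Theta_j)(d)-(F_l-\Theta_l)(d)\big|\leq\delta\varepsilon'\leq\frac1N,\qquad j,l\in\cN.
\end{equation}
Let $d_j$ be the largest and $d_l$ the smallest coordinate of $d$. Then $\Theta_j-\Theta_l\geq\frac2N(d_j-d_l-1)$, while \eqref{eq:differences} gives $\Theta_j-\Theta_l\leq2/N$. Thus $d_j-d_l\leq2$, so that $F(d)=\delta E(d)$ and $|x_i|\leq8$ for all $i$.

If $j\neq N$, then $\Theta_j\geq\Theta_N$ and \eqref{eq:differences} give $E_j\geq-\varepsilon'$. Hence $\frac{8N}{\varepsilon'}(x_j-\hat x_j)\leq8n+2$, and $x_j\leq1+\varepsilon'$. If $j=N$, all $x_i$ are non-positive. The same argument applied to $l$ shows that all $x_i\geq-\varepsilon'$. Therefore $x\in[-\varepsilon',1+\varepsilon']^n$. It follows that $\Theta(d)=0$, and then $|E_i(d)|\leq\varepsilon'$ for all $i$ by \eqref{eq:differences}.

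Now let $j\leq n$ be arbitrary. If $\sum_{i\to j}\hat x_i>t+\varepsilon$, then $t-\sum_{i\to j}x_i<-\varepsilon'$. Together with $E_j\geq-\varepsilon'$, this forces $x_j<\hat x_j$, so $\hat x_j=0$. Similarly, $\sum_{i\to j}\hat x_i<t-\varepsilon$ forces $\hat x_j=1$. Hence $\hat x$ is an $\varepsilon$-equilibrium of the threshold game.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\begin{appendices}

\section{Construction of games with prescribed $h$}\label{appendix:exact}

A \emph{scenario} is a pair $(\gamma,\beta)$, where $\beta\in(0,\infty)^N$ and $\gamma_1,\dots,\gamma_N$ are bounded smooth functions on $\R$ with $\gamma_j'\leq1$. Since $\bar c<1$, for every $\tau\in\R^N$ the equation
\begin{equation}\label{eq:scenario}
s=\sum_{j\in\cN}\gamma_j(\tau_j+c_js)
\end{equation}
has a unique solution $s$. The \emph{output} of the scenario is the map $O:\R^N\to\R^N$ given by
$$O_j(\tau)=\beta_j\exp\gamma_j(\tau_j+c_js).$$
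For $r>0$, fix a smooth odd function $\chi_r$ with $0\leq\chi_r'\leq1$ and $|\chi_r|\leq r+1$, such that $\chi_r(t)=t$ for $|t|\leq r$ and $|\chi_r(t)|<|t|$ for $|t|>r$.

The first lemma shows that scenarios can be assigned independently to well separated states.

\begin{lem}\label{lem:glue}
Let $B,R>0$ and $\eta\in(0,1/4]$. There is $\Gamma>0$ with the following property. Let $(\gamma^\omega,\beta^\omega)$ be a finite or countable family of scenarios, with outputs $O^\omega$, such that
$$|\gamma_j^\omega|+|\ln\beta_j^\omega|\leq B,\qquad-\tfrac12\leq(\gamma_j^\omega)'\leq1-2\eta.$$
Let Assumption \ref{ass:market} hold, and suppose that $\ln Z$ takes the values $z_\omega$ with probabilities $p_\omega$, where $\sum_\omega p_\omega=1$ and $|z_\omega-z_{\omega'}|\geq\Gamma$ for $\omega\neq\omega'$. Then there are smooth $f_j$ with $-2\leq f_j'\leq-\eta$ such that $\norm{D+h(D)}_\infty\leq B$ for all $D$, and
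$$e^{D^j+h^j(D)}=\sum_\omega p_\omega O_j^\omega(\tau)\qquad\text{if }\norm{\tau}_\infty\leq R.$$
\end{lem}

\begin{proof}
Write $f_j(v)=\ell_j(v)-v$. With $\tilde s=Y+\Sigma+Nz$, the system \eqref{eq:state} becomes
\begin{equation}\label{eq:ell}
D^j+z+y^j=\ell_j(v_j),\qquad v_j=\tau_j+(1-Nc_j)z+c_j\tilde s,\qquad\tilde s=\sum_{j\in\cN}\ell_j(v_j).
\end{equation}
Taking $z=\ln Z$, we get $e^{D^j+h^j(D)}=\Ex[\exp\ell_j(v_j)]$.

Let $\vartheta:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Choose $\Lambda\geq R+B$ with $B\norm{\vartheta'}_\infty/\Lambda\leq\eta$. Then choose $\Gamma$ with $(1-Nc_j)\Gamma>4\Lambda+2B$ for all $j$. Put
$$v_j^\omega=(1-Nc_j)z_\omega+c_j\sum_{l\in\cN}\ln\beta_l^\omega,\qquad\ell_j(v)=\sum_\omega\vartheta\Big(\frac{v-v_j^\omega}\Lambda\Big)\big[\ln\beta_j^\omega+\gamma_j^\omega(v-v_j^\omega)\big].$$
For fixed $j$, the points $v_j^\omega$ are more than $4\Lambda$ apart. Hence $\ell_j$ is smooth, $|\ell_j|\leq B$ and $-1\leq\ell_j'\leq1-\eta$. This gives the bounds on $f_j'$ and on $D+h(D)$.

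Let $\norm{\tau}_\infty\leq R$, and let $s$ solve \eqref{eq:scenario} for the scenario $\omega$. Then $|\tau_j+c_js|\leq R+B\leq\Lambda$. It follows that $\tilde s=s+\sum_l\ln\beta_l^\omega$ solves \eqref{eq:ell} for $z=z_\omega$, with $v_j=v_j^\omega+\tau_j+c_js$ and $\exp\ell_j(v_j)=O_j^\omega(\tau)$. The solution of \eqref{eq:state} is unique, so the formula follows.
\end{proof}

We call a scenario \emph{mild} if $\beta\in[1,2]^N$, $|\gamma_j|\leq6N$ and $|\gamma_j'|\leq1/2$ for all $j$. Let $Q=[-8N,8N]^N$. Let $\mathcal C$ be the convex cone of maps $Q\to\R^N$ that equal a constant vector plus a finite non-negative combination of outputs of mild scenarios. The constant vector may have entries of either sign.

\begin{lem}\label{lem:cancel}
The restriction to $Q$ of every ridge map \eqref{eq:ridge}, for any player $i\in\cN$, belongs to $\mathcal C$.
\end{lem}

\begin{proof}
We use induction on the number of elements of $A=\{j:a_j>0\}$, for all $i$ and $g$ at once. The argument below does not use the induction hypothesis when $A$ is empty. Write
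$$\xi=\tau_i+c_i\,a\cdot\tau,\qquad\nu=1+\sum_ja_jc_j\in[1,5/4],\qquad A^+=A\cup\{i\}.$$
Only the values of $g$ on a bounded interval matter, so we may assume that $g$ has compact support.

Put $m_i=1$, and $m_j=c_ja_j$ for $j\in A$. Define $\Xi:\R^{A^+}\to\R^{A^+}$ by
$$\Xi_j(\phi)=\sum_{l\in A^+}(1+\delta_{jl})\,e^{m_j\phi_l}.$$
Its Jacobian at the origin is $\operatorname{diag}(m)(Id+\one\one^T)$, which is invertible. By the inverse function theorem, for small $\varepsilon>0$ there are smooth functions $\phi_l:\R\to\R$, $l\in A^+$, with $|\phi_l|+|\phi_l'|\leq1/4$ and
\begin{equation}\label{eq:balance}
\Xi(\phi(t))=\Xi(0)+\varepsilon g(t)e_i,\qquad t\in\R.
\end{equation}

For each $l\in A^+$, define a scenario by
$$\beta_j=1+\delta_{jl}\ \ (j\in\cN),\qquad\gamma_j=\frac{a_j}\nu\chi_{11N}\ \ (j\neq i),\qquad\gamma_i\big(t+c_i\nu\phi_l(t)\big)=\phi_l(t).$$
Since $c_i\nu<1$, the last relation defines a smooth function on $\R$ with $|\gamma_i'|\leq1/3$. The scenario is therefore mild.

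For $\tau\in Q$, the solution of \eqref{eq:scenario} is $s=a\cdot\tau+\nu\phi_l(\xi)$. To verify this, note that $|s|\leq4N+1$ and so $|\tau_j+c_js|\leq11N$. Consequently
$$\gamma_i(\tau_i+c_is)=\phi_l(\xi),\qquad\gamma_j(\tau_j+c_js)=\frac{a_j}\nu(\tau_j+c_j\,a\cdot\tau)+c_ja_j\phi_l(\xi),\quad j\neq i,$$
and these numbers add up to $s$.

Let $O$ be the sum of the outputs of these scenarios, so that $O\in\mathcal C$. By \eqref{eq:balance},
$$O_i(\tau)=\Xi_i(0)+\varepsilon g(\xi),\qquad O_j(\tau)=\Xi_j(0)\exp\Big(\frac{a_j}\nu(\tau_j+c_j\,a\cdot\tau)\Big),\quad j\in A,$$
and $O_j$ is constant for $j\notin A^+$. For $j\in A$ we have
$$\tau_j+c_j\,a\cdot\tau=(1+c_ja_j)(\tau_j+c_j\,a'\cdot\tau),\qquad a'=\frac{a-a_je_j}{1+c_ja_j}.$$
The vector $a'$ is non-negative, $a'_j=0$, $\norm{a'}_1\leq1/2$, and its support is $A\setminus\{j\}$. Thus $-O_je_j$ is a ridge map for player $j$, and it belongs to $\mathcal C$ by the induction hypothesis. Adding these maps and a constant vector to $O$, we obtain $\varepsilon g(\xi)e_i\in\mathcal C$.
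\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
\textbf{\boldmath Step 1: Scenarios that produce $P$.} By Lemma \ref{lem:cancel}, there are disjoint finite sets $I_m$ indexing mild scenarios, numbers $q_\omega>0$ and vectors $k^m\in\R^N$ such that
$$-P^m=\sum_{\omega\in I_m}q_\omega O^\omega-k^m\qquad\text{on }Q.$$
Number the elements of $I_0,I_1,\dots$ consecutively as $\omega=N+1,N+2,\dots$. Let $c_*=\min_jc_j$ and $H=4e^{3N+1}/c_*$. Choose $w_m>0$ so small that, with $p_\omega=Hw_mq_\omega$ for $\omega\in I_m$,
$$H\sum_mw_m\norm{k^m}_\infty+2e^{6N}\sum_{\omega>N}p_\omega\leq\frac12,\qquad\sum_{\omega>N}p_\omega e^{\omega^2}<\infty.$$
Outputs of mild scenarios are bounded by $2e^{6N}$. Hence the series
$$\Pi=\sum_mw_m\Big(\sum_{\omega\in I_m}q_\omega O^\omega-k^m\Big)$$
converges uniformly on $\R^N$. It satisfies $|\Pi_j|\leq1/(2H)$ everywhere, and $\Pi=-P$ on $Q$.

\textbf{Step 2: One dominant scenario for each player.} Put $r_j=1$ for $j\leq n$ and $r_N=3N$. Let
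$$p_1=\dots=p_N=\frac1N\Big(1-\sum_{\omega>N}p_\omega\Big)\geq\frac1{2N},\qquad\nu_j=(N-1)p_1+H\sum_mw_mk_j^m\in[-2,2].$$
Define $\phi_j$ by
$$p_1e^{\phi_j(t)}=He^{\chi_{r_j}(t)}-\nu_j.$$
By the choice of $H$, we have $|\nu_j|\leq\frac{c_*}2He^{\chi_{r_j}(t)}$. So $\phi_j$ is well defined, smooth and bounded, and $0\leq\phi_j'\leq1/(1-c_j/2)$.

Let the scenario $\omega=j\in\cN$ have $\beta=\one$, $\gamma_l=0$ for $l\neq j$, and $\gamma_j(t+c_j\phi_j(t))=\phi_j(t)$. With $\eta=c_*/5$,
$$0\leq\gamma_j'=\frac{\phi_j'}{1+c_j\phi_j'}\leq\frac1{1+c_j/2}\leq1-2\eta.$$
The solution of \eqref{eq:scenario} is $s=\phi_j(\tau_j)$. The output therefore has $j$-th component $e^{\phi_j(\tau_j)}$, and all its other components equal one. Summing over all scenarios,
\begin{equation}\label{eq:total}
\sum_{\omega\geq1}p_\omega O_j^\omega(\tau)=H\big(e^{\chi_{r_j}(\tau_j)}+\Pi_j(\tau)\big),\qquad\tau\in\R^N.
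\end{equation}

\textbf{Step 3: The market and the utilities.} The scenarios satisfy the hypotheses of Lemma \ref{lem:glue} with this $\eta$ and some finite $B$. Take $R=8N+2(B+\ln H)$ and the corresponding $\Gamma$. Let $\ln Z$ take the value $z_0-\Gamma\omega$ with probability $p_\omega$, where $z_0$ is determined by $\Ex[Z]=1$. All moments of $Z$ are finite because $\sum_\omega p_\omega e^{\omega^2}<\infty$, and Example \ref{ex:markets}(b) provides a market with this law.

If there are only $M+1<\infty$ scenarios, we can use a binomial market instead. First replace $p_\omega$ by $p'_\omega=\binom M{\omega-1}2^{-M}$ and $\beta^\omega$ by $\beta^\omega p_\omega/p'_\omega$, which leaves \eqref{eq:total} unchanged. Then choose $B$, $R$ and $\Gamma$ as above, and use Example \ref{ex:markets}(a) with spacing $\Gamma$.

In both cases Lemma \ref{lem:glue} gives utilities, and they are regular by \eqref{eq:RRA}, since $1/\eta\leq5N/\min_j\lambda_j$. After subtracting $(\ln H)\one$ from $h$ by Lemma \ref{lem:f}, we have $\norm{D+h(D)}_\infty\leq B+\ln H$ for all $D$, and
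\begin{equation}\label{eq:final}
e^{D^j+h^j(D)}=e^{\chi_{r_j}(\tau_j)}+\Pi_j(\tau)\qquad\text{if }\norm{\tau}_\infty\leq R.
\end{equation}
This implies \eqref{eq:h-exact}.

\textbf{\boldmath Step 4: All zeros of $h$.} Assume the hypotheses of 2), and let $h(D)=0$. Then $\norm{\tau}_\infty\leq2(B+\ln H)\leq R$, so \eqref{eq:final} applies. Since $|\Pi_j|\leq\frac18e^{\chi_{r_j}}$, it gives $|D^j|\leq r_j+2$. Hence $\norm{\tau}_\infty\leq6N+4\leq8N$, and $\Pi(\tau)=-P(u)$.

As $P_N=0$, the last equation in \eqref{eq:final} reads $D^N=\chi_{3N}(\tau_N)$. In particular $|D^N|\leq|\tau_N|$, and
$$|\tau_N|=\Big|(1-c_N)D^N-c_N\sum_{j\leq n}D^j\Big|\leq(1-c_N)|\tau_N|+3nc_N.$$
So $|\tau_N|\leq3n$. Therefore $D^N=\tau_N$, that is, $\Sigma=0$ and $D=\tau$. We now have $\norm{u}_\infty\leq3$, and the remaining equations are
$$e^{u_j}-e^{\chi_1(u_j)}+P_j(u)=0,\qquad j\leq n.$$
If $|u_j|=\norm{u}_\infty>1$, then $e^{u_j}-e^{\chi_1(u_j)}$ is non-zero with the sign of $u_j$, which contradicts \eqref{eq:sign}. Hence $u\in[-1,1]^n$ and $P(u)=0$. Conversely, for every such $u$, the point $D=(u,-\sum_{j\leq n}u_j)$ is a zero of $h$ by \eqref{eq:h-exact}.
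\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Proof of Proposition \ref{prop:BS}}\label{appendix:BS}

\begin{proof}[Proof of Proposition \ref{prop:BS}]
Since $b(2+Nk)\leq2b/(1-\lambda)\leq1$, we have $1/2\leq\alpha<1$. Hence $\rho(N-1)\geq\lambda/2$. Put
$$H=2(1+\rho)\Big(3+\frac1\rho\Big),\qquad R=2(2+N\rho)H+2,\qquad L=2R+\frac2\kappa.$$

\textbf{\boldmath Step 1: Writing $F$ as a maximum over one variable.} On $[-2R,2R]$, let $\tilde\psi_{jmi}=\psi_{jmi}-\frac1N\sat$. Outside this interval, continue $\tilde\psi_{jmi}$ with slope $\pm\kappa$ until it reaches zero, and by zero afterwards. Then $\tilde\psi_{jmi}$ is supported in $[-L,L]$, and
$$\sum_{i\neq j}\|\tilde\psi_{jmi}\|_\infty\leq2,\qquad-\frac1{N-1}\leq\tilde\psi_{jmi}'\leq\kappa.$$

Let $t_{jm}$, for $j\in\cN$ and $m\leq M$, be an enumeration of the points $4L,8L,\dots,4NML$. We call $[t_{jm}-L,t_{jm}+L]$ the zone $(j,m)$. Define $\phi_1,\dots,\phi_N$ to be zero outside the zones, and in the zone $(j,m)$ put
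$$\phi_j(t_{jm}+v)=\frac{(H-|v|)^+}{1+\rho},\qquad\phi_i(t_{jm}+v)=\frac{\tilde\psi_{jmi}(v)}\rho,\quad i\neq j.$$
These functions are continuous and piecewise linear, and
\begin{equation}\label{eq:phi-bounds}
|\phi_i|\leq H,\qquad-\frac2\lambda\leq\phi_i'\leq\frac1{1+\rho}.
\end{equation}

Let $J_j(d,t)=\phi_j(d_j+t)+\rho\sum_{i\in\cN}\phi_i(d_i+t)$. We claim that, for $\norm{d}_\infty\leq R$,
\begin{equation}\label{eq:max}
\max_{t\in\R}J_j(d,t)=H+F_j(d)+\frac1N\sum_{i\in\cN}\sat(d_j-d_i).
\end{equation}
The points $d_i+t$ are within $2R\leq L$ of one another, so they meet at most one zone. If they meet none, then $J_j=0$. If they meet a zone $(l,m)$ with $l\neq j$, then
$$J_j\leq\frac2\rho+2+\frac{\rho H}{1+\rho}=H-4.$$
If they meet the zone $(j,m)$, then with $v=d_j+t-t_{jm}$,
$$J_j=(H-|v|)^++\sum_{i\neq j}\tilde\psi_{jmi}(v+d_i-d_j).$$
The sum is $1$-Lipschitz in $v$ and bounded by $2$, and $H\geq6$. So this expression is largest at $v=0$, where it is at least $H-2$. Maximizing over $m$ proves \eqref{eq:max}. The maximum is attained at a point $t^*$ with $|t^*|\leq4NML+R$.

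\textbf{Step 2: The utilities.} Let $\phi_i^\sigma$ be the convolution of $\phi_i$ with a probability density supported in $[-1/\sigma,1/\sigma]$. We take a smooth density to obtain $C^\infty$ functions, and the uniform density to obtain $C^1$ piecewise quadratic ones. The bounds \eqref{eq:phi-bounds} persist. Define $J_j^\sigma$ from the $\phi_i^\sigma$ in the same way as $J_j$. With $\Lambda=2(1+N\rho)/\lambda$, the function $J_j$ is $\Lambda$-Lipschitz in $t$, and $|J_j^\sigma-J_j|\leq\Lambda/\sigma$. Put
$$f_i(v)=-bv+b\sigma\,\phi_i^\sigma\Big(\frac{v-v_*}\sigma\Big),\qquad v_*=\frac{(\alpha-1/2)\sigma^2}{1+Nkb}.$$
By \eqref{eq:phi-bounds}, $-1\leq f_i'\leq-b\rho/(1+\rho)\leq-\lambda b/(2N)$. Moreover, $f_i'=-b$ outside a compact set. So \eqref{eq:BS-utilities} follows from \eqref{eq:RRA}.

\textbf{\boldmath Step 3: A formula for $h$.} All $c_i$ equal one constant $c$, and $k=c/(1-Nc)$. With $\zeta=z+cY$, the system \eqref{eq:state} becomes
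$$z=\zeta-k\sum_{i\in\cN}f_i(D^i+\zeta),\qquad z+y^j=\zeta+f_j(D^j+\zeta).$$
Substitute $D=\sigma d$, $\zeta=v_*+\sigma t$ and $z=(\alpha-1/2)\sigma^2+\sigma\xi$. Then $f_i(D^i+\zeta)=-b\zeta+b\sigma[\phi_i^\sigma(d_i+t)-d_i]$, and we obtain
\begin{align}
\xi&=(1+Nkb)\,t-kb\sum_{i\in\cN}\big[\phi_i^\sigma(d_i+t)-d_i\big],\label{eq:xi}\\
z+y^j&=\alpha z+b\sigma\big[J_j^\sigma(d,t)-d_j-N\rho\bar d\,\big].\label{eq:exponent}
\end{align}
The derivative in $t$ of the right-hand side of \eqref{eq:xi} is at least one. So \eqref{eq:xi} defines $t=t(d,\xi)$, and $\xi\mapsto t(d,\xi)$ is a $1$-Lipschitz bijection of $\R$.

Take $z=\ln Z$. Under the probability measure $\tilde\PP$ with density $Z^\alpha/\Ex[Z^\alpha]$, the variable $\xi$ is standard normal. Recall that $e^{h^j}=\Ex[e^{z+y^j}]$. Using Lemma \ref{lem:f}, subtract from every $h^j$ the constant
$$\ln\Ex[Z^\alpha]+b\sigma H=\tfrac12\alpha(\alpha-1)\sigma^2+b\sigma H.$$
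Then \eqref{eq:exponent} gives, for all $d\in\R^N$,
\begin{equation}\label{eq:laplace}
\frac{h^j(\sigma d)}{b\sigma}=-d_j-N\rho\bar d-H+\frac1{b\sigma}\ln\tilde\Ex\Big[\exp\big(b\sigma J_j^\sigma(d,t(d,\xi))\big)\Big].
\end{equation}

\textbf{Step 4: The estimates.} The last term in \eqref{eq:laplace} is at most $(1+N\rho)H$ in absolute value. The inverse of the linear map $d\mapsto d+N\rho\bar d\,\one$ is $d\mapsto d-\frac{N\rho}{1+N\rho}\bar d\,\one$, which has norm at most $2$ for $\norm{\cdot}_\infty$. Hence $\norm{d}_\infty>R$ implies
$$\frac{\norm{h(\sigma d)}_\infty}{b\sigma}>\frac R2-(2+N\rho)H=1.$$
This is \eqref{eq:outside}.

For $\norm{d}_\infty\leq R$ we use Laplace's method. The last term in \eqref{eq:laplace} is at most $\max_tJ_j(d,t)+\Lambda/\sigma$. For a lower bound, let $\xi^*$ correspond to $t^*$ through \eqref{eq:xi}. Then
$$|\xi^*|+1\leq A:=1+(1+Nkb)(4NML+2R+H).$$
On the event $\{|\xi-\xi^*|\leq1/\sigma\}$ we have $J_j^\sigma\geq\max_tJ_j(d,t)-2\Lambda/\sigma$. This event has $\tilde\PP$-probability at least $\sigma^{-1}e^{-A^2}$. The last term in \eqref{eq:laplace} therefore differs from $\max_tJ_j(d,t)$ by at most
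$$\frac{2\Lambda}\sigma+\frac{\ln\sigma+A^2}{b\sigma}\leq\frac C{\sqrt\sigma},\qquad C=2\Lambda+\frac{1+A^2}b.$$
Now \eqref{eq:inside} follows from \eqref{eq:max}, \eqref{eq:laplace} and the identity $d_j=\bar d+\frac1N\sum_i(d_j-d_i)$.

Finally, fix $\lambda$. The numbers $k$, $\rho$, $1/\rho$ and $1/\kappa$ are bounded by polynomials in $N$, so $C$ is bounded by a polynomial in $N$ and $M$. If $\lambda$, $\sigma$ and the data of the $\psi_{jmi}$ are rational, then so are all the constants above. With the uniform density, the breakpoints and coefficients of the $f_i$ are obtained from these data in polynomial time.
\end{proof}

\end{appendices}

\end{document}
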